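\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}

\title{Order--Reread Tradeoffs for Product Fusion of Nanopore Passes With Persistent State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-memory reread receiver turns each pass into an order-\(b\) chain and multiplies the chains. Ni, Dong, and Akan obtain these chains by Markov projection. We bound what any other choice, designed or learned, can achieve on their insertion--deletion--duplication channel. We assume i.i.d. sites, positive deletion probability, linearly independent emission rows, and distinct Bayes actions for distinct states. For passes spanning all \(L\) sites, the best excess-risk exponent of the Viterbi decision is \(\exp[-\Theta(L/(b+1)^2)]\) when \(b+1\le(L/\log L)^{1/3}\). At every fixed order, its sitewise error stays a constant above the persistent-state floor for up to \(\exp(L^c)\) full-span passes, and for up to \(L/(\log L)^C\) passes under any coverage law. These fixed-order bounds use the recent proof of the asymptotic Gotsman--Linial conjecture. With evenly spread and exactly reported endpoints, \(O(L)\) partial passes bring an order-0 receiver within any fixed distance of the floor. Finally, consider \(K\) full-span passes with \(\log L\ll\log K\ll L\) and log-domain messages bounded by a power of \(K\). The best state-sequence negative log-likelihood (NLL) per site then drops from the state entropy \(H\) to zero at order \(\log(L/\log K)/(2H)\).
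\end{abstract}

\begin{IEEEkeywords}
Nanopore sequencing, persistent-state channels, product fusion, error exponents, trace reconstruction.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{receiver} can lose reliability through a poor approximation or through its architecture. Better training can remove the first loss but not the second. We quantify the second loss for receivers that process each reread separately and multiply finite-memory summaries.

Ni, Dong, and Akan \cite{Ni} model partial nanopore protein rereads through a molecule-persistent state. They show that exact inference approaches an error floor, and they give an achievable excess-risk exponent. Their practical receiver multiplies order-\(b\) projections of the pass posteriors, extending the symbolwise fusion of \cite{Lenz}. At length 24, orders 4 and 5 miss their agreement criteria. Projection is optimal for one pass, but it need not be the best message for fusion. We therefore optimize over all messages of the same order.

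The closest limits come from trace reconstruction on the binary deletion channel. Quasipolynomially many traces suffice for every string \cite{BVW}, superpolynomially many are necessary \cite{OAIlower}, and subpolynomially many suffice for uniform random strings \cite{HPPZ}. Mean-based methods have worst-case cost \(\exp[\Theta(L^{1/3})]\) \cite{DOS,NP}. Substring statistics and local queries have cost \(\exp[\widetilde\Theta(L^{1/5})]\) \cite{Cheng,CDLS}, and local queries have polynomial cost on random strings \cite{CDLS}. Those classes restrict what is read from a trace and leave the final decision free. A product receiver may read anything from a pass, but its score must be additive over passes and local in the \emph{candidate sequence}. The earlier lower bounds for restricted classes do not cover it.

Several tools are borrowed. Our substring estimator combines complex position weights \cite{DOS,NP} with extrapolation in a gap parameter \cite{CDLSS}, and is related to the density maps of \cite{MS}. Aperiodic markers come from Robson \cite{Robson} and Chase \cite{Chase}. Sparse hard strings appear in \cite{Cheng,CDLS}, and alternating sums are the classical obstruction for threshold rules \cite{MP}. Theorem~\ref{thm:fixed} uses the sensitivity bound of the preprint \cite{OAIGL}. The other results do not depend on it.

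The new results are matching converse and achievability bounds for the optimized exponent, a finite-pass gap to the floor at fixed order, and a sharp order threshold for sequence NLL. They have a common cause. Away from pass endpoints, \(K\) passes let an additive statistic resolve position only to about \(\sqrt{L/\log K}\) sites. The chain must supply the rest. It supplies about \(b\) sites on the worst sequences and \(e^{bH}\) on typical ones.

\section{Channel Model}
\subsection{Persistent-state rereads}
All alphabets are finite and all logarithms are natural. The pairs \((X_i,U_i)\), \(1\le i\le L\), are independent and identically distributed (i.i.d.). Here \(X_i\) is the canonical residue and \(U_i\in\cU\) is its persistent state. The state law \(\mu\) is positive and has entropy \(H>0\). Two of the states are named 0 and 1. We assume that the action \(a(u)=\arg\max_x\Pr\{X_i=x\mid U_i=u\}\) is unique and injective. The error floor is \(\mathcal R_\infty=\Pr\{a(U_i)\ne X_i\}\).

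Given \(U=U_{1:L}\), the passes \(D_1,\ldots,D_K\) are i.i.d. and independent of \(X\). A pass draws an interval and a possibly noisy, finite-valued endpoint report, independently of \(U\). Each covered site in state \(u\) independently emits a word. The word starts with a uniform inserted symbol with probability \(p_{\rm ins}\). It continues with zero, one, or two independent draws from row \(E_u\) of the emission matrix, with probabilities \(p_{\rm del}\), \(1-p_{\rm del}-p_{\rm dup}\), and \(p_{\rm dup}\). The pass consists of the report and the concatenated words.

We assume \(0<p_{\rm del}<1\), \(p_{\rm ins}<1\), and linearly independent rows of \(E\). The primary numerical channel of \cite{Ni} meets all these assumptions. It has \(a(u)=u\), and its emission matrix becomes strictly diagonally dominant when column F is multiplied by 1.4.

Passes are \emph{full-span} if they always cover all \(L\) sites. An interval is \emph{unbroken} if every pass covers all or none of it. Unless stated otherwise, \(c,C>0\) depend only on the law of \((X_i,U_i)\) and the word law.

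\subsection{Product receivers}
An \emph{order-\(b\) product receiver} is specified by real functions \(\phi_i\) through
\begin{align}
\phi(v;D)&=\sum_{i=1}^{L}\phi_i(v_{\max(1,i-b):i};D),\nonumber\\
Q(v)&\propto\exp\sum_{r=1}^{K}\phi(v;D_r),\qquad v\in\cU^L.
\label{eq:receiver}
\end{align}
Each \(\phi_i\) may depend arbitrarily on the whole pass, on \(L\) and \(K\), and on the channel. When the projections \(Q_{r,b}\) are positive, the shared receiver of \cite{Ni} is the choice \(\phi=\log Q_{r,b}-(1-1/K)\log\mu\).

As in the two-stage rule of \cite{Ni}, the decision is \(a(\widehat U_i)\), where the Viterbi path \(\widehat U\) maximizes \(Q\). Ties are broken lexicographically. Define the optimized excess risk and exponent by
\begin{align}
\Delta_b(K)&=\inf_\phi\frac1L\sum_{i=1}^L\Pr\{a(\widehat U_i)\ne X_i\}-\mathcal R_\infty,\nonumber\\
\cE_b&=\limsup_{K\to\infty}-\frac1K\log\Delta_b(K).
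\end{align}

\section{Reliability Analysis and Receiver Design}
\subsection{Asymptotic reliability}

\begin{theorem}[Optimal order-\(b\) exponent]
\label{thm:exponent}
If the coverage law has an unbroken interval of length \(G\ge C(b+1)^2\), then
\begin{equation}
\cE_b\le\exp\left[-\frac{cG}{(b+1)^2}\right].
\label{eq:converse}
\end{equation}
For full-span passes and \(0\le b<L\),
\begin{equation}
\cE_b\ge\exp\left[-\frac{CL}{(b+1)^2}-Cb\log(b+1)\right].
\label{eq:achievable}
\end{equation}
Hence, for full-span passes, large \(L\), and \(b+1\le(L/\log L)^{1/3}\),
\begin{equation}
\log(1/\cE_b)=\Theta\big(L/(b+1)^2\big).
\end{equation}
\end{theorem}

Exact Bayes decoding is at least as good as every product receiver. By \eqref{eq:achievable}, its full-span exponent is at least \(\exp[-CL^{1/3}(\log L)^{2/3}]\). Every fixed order therefore loses a factor exponential in \(L\), whatever its messages. On the binary deletion channel, \(\exp[(\log L)^C]\) traces recover any string with probability \(2/3\) \cite{BVW}, and majority voting gives exponent \(\exp[-(\log L)^{O(1)}]\). By \eqref{eq:converse}, a product receiver needs \(b\ge\sqrt L/(\log L)^{O(1)}\) to reach even a fixed power of this exponent.

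\subsection{Finite-pass reliability and coverage}
An exponent can be governed by rare sequences. The next bound shows that a fixed order also fails on a constant fraction of sites under the prior.

\begin{theorem}[Fixed-order gap to the floor]
\label{thm:fixed}
Fix \(b\). There are \(\epsilon,A>0\), independent of \(L\), \(K\), and the coverage law, with the following property. Let \(G=\lceil(A\log2K)^A\rceil\), and let \(\vartheta_i\) be the probability that a pass covers some but not all of \([i-G,i+G]\). Then
\begin{equation}
\Delta_b(K)\ge\frac\epsilon L\sum_{i=G+1}^{L-G}(1-\vartheta_i)^K.
\label{eq:fixed}
\end{equation}
For every order-\(b\) product receiver, the same lower bound holds for the mean mass \(L^{-1}\sum_i\E\,Q\{v:v_i\ne U_i\}\) on wrong states.
\end{theorem}

For full-span passes, \(\vartheta_i=0\), so \(\Delta_b(K)\ge\epsilon(1-2G/L)\). For any coverage law, \(\sum_i\vartheta_i\le4G\), so \(\Delta_b(K)\ge\epsilon(1-6KG/L)\). For large \(L\), the gap is thus at least \(\epsilon/2\) up to \(K=\exp(L^c)\) and \(K=L/(\log L)^C\), respectively, with \(c,C\) depending on \(b\). The second bound is optimal up to its logarithmic factor.

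\begin{proposition}[Order-0 decoding from endpoints]
\label{prop:ends}
Suppose endpoints are reported exactly. Suppose also that every site is among the first \(G\) or last \(G\) covered sites of a pass with probability at least \(p_\star\). Then
\begin{equation}
\Delta_0(K)\le|\cU|\exp(-Kp_\star e^{-CG}).
\end{equation}
\end{proposition}

Uniform valid starts, with constant mass on spans at most \(L/2\), give \(G=1\) and \(p_\star=\Omega(1/L)\). The interval law of \cite{Ni}, rescaled to length \(L\), has this form. With exact endpoints, \(O(L)\) such passes reach any fixed distance from the floor. Completing every pass to full span would raise the requirement of a fixed-order receiver to at least \(\exp(L^c)\).

\subsection{Order threshold for sequence NLL}
Projection minimizes the forward Kullback--Leibler (KL) divergence for one pass. The corresponding criterion after fusion is sequence NLL. Fix \(B\ge1\) and let
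\begin{equation}
\cN_b(K)=\inf_{\phi:\ |\phi_i|\le K^B}\frac1L\E[-\log Q(U)].
\end{equation}
The constraint permits transition probabilities as small as \(\exp(-K^B)\). Ignoring the data gives \(\cN_b(K)\le H\) for large \(K\).

\begin{theorem}[All-or-nothing order threshold]
\label{thm:threshold}
Let passes be full-span, and let \(L\to\infty\) with \(\log K/\log L\to\infty\) and \(\log K/L\to0\). Define
\begin{equation}
b_\star=\frac1{2H}\log\frac{L}{\log K}.
\end{equation}
For every fixed \(\delta\in(0,1)\),
\begin{equation}
\cN_b(K)\longrightarrow
\begin{cases}
H,&b\le(1-\delta)b_\star,\\
0,&b\ge(1+\delta)b_\star.
\end{cases}
\end{equation}
\end{theorem}

The threshold does not depend on the event probabilities or the emission matrix. Above it, the bound also shows that the exact posterior has NLL \(o(L)\). Below it, the best fused law therefore has expected KL divergence \((H-o(1))L\) from the exact posterior, as the prior does. The logarithmic form recalls the read-length threshold of shotgun assembly \cite{MBT}. Here the reads are complete, and the limit comes from the receiver. Table~\ref{tab:scope} lists the scope of each bound.

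\begin{table}[!t]
\caption{Scope of the bounds}
\label{tab:scope}
\centering
\footnotesize
\begin{tabular}{lll}
\toprule
Result & Coverage & Criterion\\
\midrule
Converse \eqref{eq:converse} & Unbroken interval & Risk exponent\\
Achievability \eqref{eq:achievable} & Full span & Risk exponent\\
Theorem~\ref{thm:fixed} & Arbitrary & Sitewise risk\\
Proposition~\ref{prop:ends} & Exact endpoints & Sitewise risk\\
Theorem~\ref{thm:threshold} & Full span & NLL, bounded \(\phi_i\)\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Limitations}
Replacing projection by a richer per-pass model cannot remove the finite-memory limit, because \eqref{eq:receiver} already includes every such model. Possible remedies are a growing order, informative endpoints, or a different architecture. Receivers with hidden alignment states, or with beliefs exchanged between passes \cite{BMA,Nouri}, lie outside the class.

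The constants are not evaluated, so the results do not certify any order at \(L=24\). The exponent is not determined for orders beyond \((L/\log L)^{1/3}\). At fixed order, the number of full-span passes needed to approach the floor lies between \(\exp(L^c)\) and \(\exp(CL)\). Theorem~\ref{thm:threshold} concerns expected state-sequence NLL and does not assert a threshold for sitewise accuracy.

\section{Conclusion}
For full-span passes, the best order-\(b\) product receiver has exponent \(\exp[-\Theta(L/(b+1)^2)]\) throughout \(b+1\le(L/\log L)^{1/3}\). A fixed order needs nearly linearly many passes to approach the floor under any coverage law, and evenly spread exact endpoints nearly attain this limit. For bounded messages and full-span passes, sequence NLL has a sharp order threshold in the stated range of \(K\).

\appendices
\section{Proofs}
Write \(k=b+1\) and \(\sinc x=\sin x/x\). Let \(p_j\) be the probability that a word has length \(j\). It does not depend on the state, and \(0<p_0<1\). Let \(\nu=\sum_jjp_j\). For a state word \(w\), set \(I_t^w(u)=\one\{u_{t+1:t+|w|}=w\}\), with value zero out of range.

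Because \(a\) is unique and injective, a receiver's excess risk lies between \(c\) times and one times its state error rate \(L^{-1}\sum_i\Pr\{\widehat U_i\ne U_i\}\). In the risk converses we may assume that fused scores never tie. Indeed, number the states \(0,\ldots,|\cU|-1\) and add to \(\phi\) a small enough multiple of \(-\sum_iv_i|\cU|^{-i}\). This removes all ties and preserves \(\widehat U\).

For a site \(i\), let \(f(D)=\phi(v^1;D)-\phi(v^0;D)\), where \(v^1,v^0\) agree off \(i\) and read \(0^b10^b\) and \(0^{2b+1}\) around \(i\). By \eqref{eq:receiver}, this \emph{local score} does not depend on their other coordinates. In the absence of ties it never vanishes.

\subsection{Three lemmas}
Let \(\alpha,\beta\) be the laws on \(\mathbb Z^2\) of \((Z,0)\) and \((0,Z)\), where \(Z\) is Bernoulli-\((1-p_0)\). Products of these laws denote convolutions. A stretch of \(n\) sites, either all in state 0 or i.i.d. with law \(\mu\), emits a binomial number of i.i.d. nonempty words. Suppose two such stretches in an unbroken interval have variable lengths \(n,n'\) with fixed sum. The pass law is then the image of \(\alpha^n\beta^{n'}\) under a fixed Markov kernel.

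\begin{lemma}[Binomial smoothing]
\label{lem:smooth}
There is \(C_0\ge1\) such that \(\|(\alpha\beta)^n(\alpha^j-\beta^j)\|_1\le C_0j/\sqrt n\) for all \(n,j\ge1\).
\end{lemma}
\begin{proof}
By unimodality, \(\|\alpha^n(1-\alpha)\|_1\) is at most twice the largest binomial probability, which is \(O(n^{-1/2})\). The same holds for \(\beta\). Now factor \(\alpha^j-\beta^j=[(1-\beta)-(1-\alpha)]\sum_{l<j}\alpha^l\beta^{j-1-l}\).
\end{proof}

The second lemma replaces an unrestricted score by a bounded one. Let \(\psi(z)=\max\{-1,\min\{1,z\}\}\) and \(c_0=1/400\).

\begin{lemma}[Clipping]
\label{lem:clip}
Let \(f_1,\ldots,f_K\) be i.i.d. and \(\tau>0\). Set
\[
g_\tau=K\E\psi(f_1/\tau),\qquad s_\tau=K\E\psi(f_1/\tau)^2.
\]
Suppose \(s_\tau\le1/4\) and \(\Pr\{\sum_rf_r\le0\}\le\varepsilon\le c_0^2\). Then \(g_\tau\ge-\sqrt\varepsilon\). If also \(s_\tau\ge1/8\), then \(g_\tau\ge c_0\).
\end{lemma}
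\begin{proof}
Write \(g=g_\tau\) and \(Z=\sum_r\psi(f_r/\tau)\). The event \(\{\max_rf_r\le\tau\}\) has probability at least \(3/4\), and on it \(Z\ge\sum_rf_r/\tau\). Conditioning on this event preserves independence and makes each summand stochastically smaller. Hence \(\Pr\{Z\le0\}\le4\varepsilon/3\). If \(g<0\), Cantelli's inequality gives \(\Pr\{Z\le0\}\ge g^2/(g^2+1/4)\), so \(g^2\le\varepsilon\).

Suppose \(s_\tau\ge1/8\) and \(g<c_0\). Then \(|g|\le c_0\), so \(\operatorname{Var}Z\in[1/16,1/4]\) and \(\E(Z-g)^4\le2\). H\"older's inequality gives \(\E(g-Z)_+=\frac12\E|Z-g|\ge2c_0\). Cauchy--Schwarz then gives \(\Pr\{Z\le g-c_0\}\ge4c_0^2\), a contradiction.
\end{proof}

\begin{lemma}[Substring statistics]
\label{lem:estimate}
There is \(\theta_0>0\) with the following property. Consider a pass covering \(u\in\cU^N\), words \(w,w'\) of length at most \(n\), frequencies \(|\omega|,|\omega'|\le\theta\le\theta_0\), and \(0<\varepsilon<1\). Each of
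\[
\sum_te^{\ii\omega t}I_t^w(u),\qquad
\sum_{t'\ge t+|w|}e^{\ii\omega t+\ii\omega't'}I_t^w(u)I_{t'}^{w'}(u)
\]
is within \(\varepsilon\), for all \(u\), of the mean of a complex pass statistic bounded by \((N/\varepsilon)^Ce^{C(n+\theta^2N)}\). The same holds for \(I_0^w(u)\), with bound \(\varepsilon^{-C}e^{Cn}\).
\end{lemma}
\begin{proof}
Let \(s_1\cdots s_m\) be \(w\) or \(ww'\). Let \(B_u\) be the matrix indexed by \(0,\ldots,m\) with diagonal \((\lambda_0,\ldots,\lambda_m)\), entries \(\delta\one\{s_l=u\}\) at \((l-1,l)\), and zeros elsewhere. The small constant \(\delta\) is chosen below. Then \(\Psi=\delta^{-m}(B_{u_1}\cdots B_{u_N})_{0m}\) sums over the embeddings of \(s\) as a subsequence of \(u\). Every site skipped after exactly \(l\) matched letters contributes a factor \(\lambda_l\).

Set \(\lambda_m=1\). For the first target, set \(\lambda_0=e^{\ii\omega}\). For the second, set \(\lambda_0=e^{\ii(\omega+\omega')}\) and \(\lambda_{|w|}=e^{\ii\omega'}\). For all three targets, set every remaining \(\lambda_l\) equal to \(\rho\). Then \(\Psi(\rho)\) is a polynomial, \(\Psi(0)\) is the target up to a known phase, and
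\begin{equation}
|\Psi(\rho)|\le N^2(1-|\rho|)^{-m},\qquad|\rho|<1.
\label{eq:psi}
\end{equation}
The factor \(N^2\) is absent for \(I_0^w\).

We first estimate \(\Psi(\rho)\) when \(|\rho-1+\eta|\le\eta/4\), for a small constant \(\eta\). Let \(\gamma\) be the local inverse at 1 of \(z\mapsto\sum_jp_jz^j\). Since \(\gamma'(1)=1/\nu\), we have \(|\gamma(e^{\ii\omega})|\le e^{C\omega^2}\) and \(|\gamma(\rho)|\le1-\eta/(2\nu)\). Put \(\Gamma=\diag(\gamma(\lambda_l))\). For output symbols \(y\), we seek \(A_y=\Gamma+S_y\), with \(S_y\) strictly upper triangular, such that
\begin{equation}
\sum_zp(z\mid u)A_{z_1}\cdots A_{z_{|z|}}=B_u,\qquad u\in\cU,
\label{eq:lift}
\end{equation}
where \(p(z\mid u)\) is the word law.

The left side equals \(\diag(\lambda_l)+\sum_y\bar E_{uy}S_y+\mathrm{Rem}_u(S)\), where \(\bar E_{uy}\) is the mean count of \(y\) in a word from state \(u\). The remainder is strictly upper triangular and vanishes at \(S=0\). Words have length at most three, so its Lipschitz constant in operator norm is \(O(\|\Gamma-I\|+\max_y\|S_y\|)\), independently of \(m\).

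The matrix \(\bar E\) is a constant matrix plus a positive multiple of \(E\), and its rows sum to \(\nu\). A left null vector of \(\bar E\) therefore sums to zero and annihilates \(E\), so it vanishes. Thus \(\bar E\) has a right inverse. For small \(\eta,\theta_0,\delta\), the contraction principle solves \eqref{eq:lift} with \(\|S_y\|\le C\delta\).

By independence of the words, \(\delta^{-m}(A_{y_1}A_{y_2}\cdots)_{0m}\), taken along the pass, has mean \(\Psi(\rho)\). Group the indices into at most five consecutive blocks, each a singleton with \(|\lambda_l|=1\) or a stretch with \(\lambda_l=\rho\). For \(\delta\) small relative to \(\eta\), diagonal blocks of the second kind have norm at most \(1-\eta/(4\nu)\). The product has at most \(3N\) factors, and each term in its block expansion changes block at most four times. The statistic is therefore bounded by \(C\delta^{-m}N^4e^{C\theta^2N}\). For \(I_0^w\) there are two blocks, and a geometric sum gives the bound \(C\delta^{-m}\).

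Finally, let \(\varphi\) map the unit disc conformally onto \(\{|\rho|<1-\eta/2\}\), with \(\varphi(0)=1-\eta\). By \eqref{eq:psi}, the Taylor coefficients of \(\Psi\circ\varphi\) are at most \(N^2(2/\eta)^m\). The first \(J=O(m+\log(N/\varepsilon))\) terms, evaluated at \(\varphi^{-1}(0)\), approximate \(\Psi(0)\) within \(\varepsilon\). Each coefficient is a Cauchy integral over a fixed small circle, on which the preceding statistic is unbiased. Integrating it multiplies the bound by \(e^{O(J)}\). For \(I_0^w\), no factor depends on \(N\).
\end{proof}

For real targets we take real parts of these statistics.

\subsection{Main results}
\paragraph{Proof of Theorem~\ref{thm:exponent}, converse}
Let \(h=\lceil64C_0^2k^2\rceil\) and \(d=\lfloor G/(2h+3k)\rfloor\). By hypothesis, \(d\) exceeds a large constant. For \(0\le t\le d\), place
\[
0^{dh+kt}\,(10^{2k-1})^d\,0^{dh+k(d-t)}
\]
at the start of the unbroken interval, with zeros elsewhere. Call the sequence \(u(t)\) and its pass law \(W_t\). Lemma~\ref{lem:smooth} gives
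\begin{equation}
\Big\|\sum_t(-1)^{d-t}\tbinom dtW_t\Big\|_1
\le\big\|(\alpha\beta)^h(\alpha^k-\beta^k)\big\|_1^d\le8^{-d}.
\label{eq:alternating}
\end{equation}
Let \(i\) be position \(dh+kd+1\) of the interval. Around \(i\), the sequence reads \(0^b10^b\) when \(d-t\) is even and \(0^{2b+1}\) otherwise. With \(f\) the local score at \(i\), decoding of \(u(t)\) fails whenever \(\sum_r(-1)^{d-t}f(D_r)\le0\).

Set \(K_0=\lfloor c_08^d/2\rfloor\) and \(\varepsilon=c_0^24^{-d}/9\). We claim that, for some \(t\), a sum of \(K_0\) such terms is nonpositive with probability greater than \(\varepsilon\). Suppose otherwise. By continuity, choose \(\tau\) with \(\max_tK_0\E_t\psi(f/\tau)^2=1/4\). By Lemma~\ref{lem:clip}, the numbers \((-1)^{d-t}K_0\E_t\psi(f/\tau)\) are all at least \(-\sqrt\varepsilon\), and one is at least \(c_0\). Their sum with weights \(\binom dt\) is at least \(2c_0/3\). By \eqref{eq:alternating}, it is at most \(K_08^{-d}\le c_0/2\). This proves the claim.

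For this \(t\), a single term is nonpositive with probability at least \(\varepsilon/K_0\). Split the \(K\) passes into groups of size \(K_0\) and a remainder. Decoding fails with probability at least \(\varepsilon^{K/K_0}(\varepsilon/K_0)^{K_0}\). This bound is uniform over receivers, and each \(u(t)\) has positive prior mass. Hence \(\cE_b\le K_0^{-1}\log(1/\varepsilon)=O(d8^{-d})\), which gives \eqref{eq:converse}.

\paragraph{Proof of Theorem~\ref{thm:exponent}, achievability}
For bounded \(k\), apply Proposition~\ref{prop:ends}, proved independently below, with \(G=L\) and \(p_\star=1\). Now assume \(k\ge\max\{2,140/\theta_0\}\). Set \(\ell=\lceil\log k\rceil\) and \(R=k\ell\le e^{2\ell}\). Pad all sequences with \(4R\) zeros on each side. Lemma~\ref{lem:estimate} applies to the padded sequence, because a statistic can be averaged over simulated outputs of the padding.

Call a word \emph{aperiodic} if it has no period of at most half its length. Distinct sequences differ in \(I_j^w\) for some aperiodic \(w\) of length \(k\). To see this, take the windows \(zs\) and \(zs'\) ending at their first difference. If these had periods \(p,p'\le k/2\), then \(s=z_{k-p}\) and \(s'=z_{k-p'}\). This forces \(p\ne p'\), and then both symbols equal \(z_{k-p-p'}\), a contradiction.

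Fix an aperiodic \(w\) of length \(k\). We construct a low-frequency detector of its exact positions. For each \(t\) whose context \(u_{t-R+1:t+R+k}\) is defined, let \(Z_t=\{z:|z|\le R,\ I_{t+z}^w(u)=1\}\). Put \(F_t=0\) if \(0\in Z_t\). Otherwise, put
\begin{equation}
F_t(x)=\sinc(10x/R)^{7\ell}\prod_{z\in Z_t}(1-x/z).
\end{equation}
Occurrences of \(w\) are more than \(k/2\) apart. On either side of zero, the \(l\)th element of \(Z_t\), counted from \(l=0\), thus has \(|z|\ge\max\{1,lk/2\}\) and \(l\le2\ell\). For \(|x|\ge R\), the product has modulus at most
\[
\Big(2|x|\prod_{l=1}^{2\ell}\frac{4|x|}{lk}\Big)^2\le4x^2\Big(\frac{2e|x|}R\Big)^{4\ell}.
\]
It follows that \(|F_t(x)|\le4R^3(2e)^{4\ell}10^{-7\ell}/|x|\le1/(4|x|)\) for \(|x|\ge R\). The same estimate gives \(|F_t(x)|\le e^{O(\ell)}\) for \(|x|\le R\).

For every window position \(j\) meeting the unpadded sequence, define
\[
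\Sigma_{j,w}(u)=\sum_tF_t(j-t)^2.
\]
If \(I_j^w(u)=0\), the term \(t=j\) gives \(\Sigma_{j,w}\ge1\). If \(I_j^w(u)=1\), all terms with \(|j-t|\le R\) vanish, and \(\Sigma_{j,w}\le1/8\).

By the Paley--Wiener theorem, the Fourier transform of \(F_t^2\) is supported on \(|\omega|\le140/k\). It is bounded by \(e^{O(\ell)}\), and \(F_t\) is determined by its context word. Fourier inversion therefore expresses \(\Sigma_{j,w}\) through the first functionals of Lemma~\ref{lem:estimate}, with word length \(2R+k\) and total weight \(e^{O(R)}\). Since \(L/k^2+k\ge L^{1/3}\), powers of \(L\) can be absorbed. We obtain \(\widehat\Sigma_{j,w}\) with bias at most \(1/8\) and
\[
|\tfrac12-\widehat\Sigma_{j,w}|\le M=\exp[C(L/k^2+k\log k)].
\]

Use the order-\(b\) message \(\phi(v;D)=\sum_{j,w}I_j^w(v)[\frac12-\widehat\Sigma_{j,w}(D)]\), summed over aperiodic \(w\). Each bracket has mean at least \(1/4\) when \(I_j^w(u)=1\), and at most \(-1/4\) otherwise. If all brackets have these signs after summation over passes, then \(u\) collects every positive term and no negative term. It is then the unique maximizer. Hoeffding's inequality and a finite union bound give \(\cE_b\ge1/(32M^2)\), proving \eqref{eq:achievable}.

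\paragraph{Proof of Theorem~\ref{thm:fixed}}
We use the following result \cite{OAIGL}. If \(p\) is a real polynomial of degree at most \(d\) on the \(n\)-dimensional Boolean cube, \(1\le d\le n\), then \(\operatorname{sgn}p\) has average sensitivity at most \(8d\sqrt n\), with \(\operatorname{sgn}0=1\). Equivalently, it changes on at most a fraction \(8d/\sqrt n\) of the edges.

Call site \(i\) \emph{unstable} if changing \(U_i\) alone can increase the fused score. In that event, \(\widehat U\) differs from \(U\) within distance \(b\) of \(i\). Moreover, \(Q\) gives mass at least \(1/2\) to sequences that differ from \(U\) there. Condition on no pass breaking \([i-G,i+G]\). This event has probability \((1-\vartheta_i)^K\), is independent of \(U\), and leaves the passes conditionally i.i.d. It suffices to bound the conditional probability of instability below by a constant.

Constants may now depend on \(b\). We let \(G\to\infty\) with \(\log2K\le G^{c}\) for a small \(c\). All estimates are uniform over receivers and coverage laws, so a large \(A\) ensures that they apply.

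\emph{Step 1: a cube of equally likely sequences.} Let \(h=\lfloor c_1\log G\rfloor\), with \(\mu(0)^h\ge G^{-1/2}\). A \emph{mark} is a maximal zero run in the window with length \(h\) or \(h+k\). Scan inward from both ends, and pair the first \(m_0=\lfloor G^{c_2}\rfloor\) marks on each side, where \(c_2\le1/4\). Run lengths are independent and geometric. With probability \(1-o(1)\), these marks lie within \(G/2\) of the ends, and \(m\ge cm_0\) pairs have unequal lengths.

Exchanging the two lengths in such a pair preserves the pairing and the probability of \(U\). Given its orbit under these exchanges, \(U\) is therefore uniform on a cube \(\{0,1\}^m\). We discard the orbits with no sequence as above, which have mass \(o(1)\). Since \(km_0=o(G)\), every edge of a retained cube shifts the neighborhood of \(i\) by \(\pm k\).

At vertex \(x\), a pass is a fixed randomized function of independent counts \(\zeta_j\sim\pi_{x_j}\), where \(\pi_0=(\alpha\beta)^h\beta^k\) and \(\pi_1=(\alpha\beta)^h\alpha^k\). Lemma~\ref{lem:smooth} gives \(\|\pi_0-\pi_1\|_1\le1/2\). The binomial probabilities of \(l\) successes in \(n+1\) and \(n\) trials have ratio \(p_0(n+1)/(n+1-l)\). Thus \(\pi_1\le2\pi_0\) when both counts are within \(ch\) of \((1-p_0)h\). Hoeffding's inequality gives
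\[
\eta:=\textstyle\sum(\pi_1-2\pi_0)_+=\sum(\pi_0-2\pi_1)_+\le e^{-ch}.
\]
Choose \(c_2\) so that \(m\eta\to0\). We may assume \(\log2K\le m^{1/7}\). Set \(\delta=m^{-2/3}\).

\emph{Step 2: a common clipping scale.} Let \(g_\tau(x),s_\tau(x)\) be the quantities of Lemma~\ref{lem:clip} for the local score \(f\) at vertex \(x\). Choose \(\tau(x)\) with \(s_{\tau(x)}(x)=1/4\). Fix \(x\), and obtain \(x'\) by flipping each coordinate independently with probability \(\delta\). We claim that
\begin{equation}
\Pr\{s_{\tau(x)}(x')<1/8\}=o(1).
\label{eq:scale}
\end{equation}
Reweight the law of \(\zeta\) at \(x\) by the probability density \(4K\E[\psi(f/\tau(x))^2\mid\zeta]\), which is at most \(4K\). Write \(\E_\star\) for the reweighted expectation. Let \(r_j=\min\{2,\pi_{1-x_j}(\zeta_j)/\pi_{x_j}(\zeta_j)\}\). Then
\[
4s_{\tau(x)}(x')\ge Z:=\E_\star\prod_{j:x'_j\ne x_j}r_j.
\]
Averaging over \(x'\), with \(r'\) an independent copy of \(r\), gives
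\begin{align*}
\E Z&=\E_\star\textstyle\prod_j[1+\delta(r_j-1)],\\
\E Z^2&=\E_\star\textstyle\prod_j[1+\delta(r_jr'_j-1)].
\end{align*}
Before reweighting, the \(r_j\) are independent, bounded, and have mean \(1-\eta\). Let \(S\) be either \(\sum_j(r_j-1)\) or \(\sum_j(r_jr'_j-1)\). After reweighting, Hoeffding's inequality bounds the probability of \(|S|>t+1\) by \(32K^2e^{-ct^2/m}\). Since \(\delta\sqrt{m\log2K}\to0\), we get \(\E_\star e^{\delta|S|}\to1\). Each product equals \(\exp[\delta S+O(\delta^2m)]\). Both moments of \(Z\) thus tend to one, proving \eqref{eq:scale}.

Choose a random subcube by freeing each coordinate with probability \(2\delta\) and fixing the others uniformly. Two independent uniform points in it are distributed as \((x,x')\) with \(x\) uniform. With probability \(1-o(1)\), its dimension is at least \(\delta m\), and the event in \eqref{eq:scale} holds for at most a fraction \(\varepsilon_1^2\) of its ordered pairs, where \(\varepsilon_1=o(1)\).

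Consider the fraction \(\varepsilon_1\) of points with largest \(\tau(x)\), rounded up. One of them, \(x^\star\), has this event with at most a fraction \(\varepsilon_1\) of the points \(x'\). Set \(\tau=\tau(x^\star)\). Because \(s_\tau\) is nonincreasing in \(\tau\), we have \(s_\tau\in[1/8,1/4]\) on all but a fraction \(o(1)\) of the subcube.

\emph{Step 3: few reliable sign changes.} Take \(x\) uniform on the subcube. For free \(j\), the variables \(\chi_j=(\pi_0-\pi_1)(\zeta_j)/(\pi_0+\pi_1)(\zeta_j)\) are independent, centered, and have variance at most \(1/4\). The Fourier coefficient of \(g_\tau\) at a set \(J\) is \(K\E[\psi(f/\tau)\prod_{j\in J}\chi_j]\). By Bessel's inequality, the squared Fourier weight above degree \(d\) is at most \(K^24^{-d}\).

For \(d=\lceil\log_2(Km)\rceil\), the degree-\(d\) truncation is within \(c_0/2\) of \(g_\tau\) on all but a fraction \(o(1)\) of the points. Its sign changes on at most a fraction \(8d/\sqrt{\delta m}=o(1)\) of the edges.

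Call an edge \emph{separated} if \(\Pr\{\sum_rf(D_r)\le0\}\le c_0^2\) at one end and \(\Pr\{\sum_rf(D_r)\ge0\}\le c_0^2\) at the other. Lemma~\ref{lem:clip}, applied to \(\pm f\), shows that the truncation changes sign on every separated edge with nonexceptional ends. Averaging over subcubes, a fraction \(o(1)\) of all edges is separated.

With probability \(\pi_\star=\mu(1)\mu(0)^{4b+2}\), the sequence \(U\) reads \(0^{2b+1}10^{2b+1}\) around \(i\). All its neighbors in the cube then read \(0^{2b+1}\). If the joining edge is not separated, site \(i\) is unstable with probability greater than \(c_0^2\) at one of its ends. A random neighbor of a uniform vertex is uniform. The probability of instability is therefore at least \(c_0^2(\pi_\star-o(1))/2\).

\paragraph{Proof of Proposition~\ref{prop:ends}}
If \(i\) is the \(n\)th covered site and \(n\le G\), then \(\one\{u_i=s\}\) is a sum of \(|\cU|^{n-1}\) indicators \(I_0^w\) of the covered sequence. Lemma~\ref{lem:estimate} gives a statistic bounded by \(M=e^{CG}\) with mean within \(1/4\) of \(\one\{u_i=s\}-1/2\). Its proof uses only word lengths and mean symbol counts, so it also applies to reversed passes and the last \(G\) sites.

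Use this statistic as \(\phi_i(s;D)\), and use zero on all other passes. Given \(n'\) useful passes, a sum has the wrong sign or vanishes with probability at most \(e^{-n'/(32M^2)}\). Averaging over the binomial \(n'\) and summing over \(s\) gives \(\Pr\{\widehat U_i\ne U_i\}\le|\cU|\exp[-Kp_\star/(64M^2)]\).

\paragraph{Proof of Theorem~\ref{thm:threshold}, converse}
Let \(\sigma=\sqrt{L/\log K}=e^{b_\star H}\to\infty\). By monotonicity, assume \(b=\lfloor(1-\delta)b_\star\rfloor\). Fix a small \(\epsilon>0\) with \((1-\delta)(H+\epsilon)<H\). Pack \([\epsilon L,(1-\epsilon)L]\) with blocks \(S\) of length \(\ell=b^2\), separated by \(b\) sites. Under \(Q\), the blocks are independent given the other sites. Hence
\begin{equation}
-\log Q(U)\ge\sum_S-\log Q(U_S\mid U_{S^c}).
\label{eq:blocks}
\end{equation}
Fix a block. Its term involves only the \(n=\ell+2b\) sites within distance \(b\) of it, and is convex in the summed potentials \(\sum_r\phi_i(w;D_r)\).

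Set \(d=\lceil(B+2)\log_2K\rceil\) and \(T=\lfloor c\sqrt{\epsilon dL}\rfloor\). Then \(d\ll T\ll L\) and \(T/d=\Theta(\sigma)\). Generate \(U\) from an i.i.d. segment \(\xi\) of length \(T+n\) and a uniform \(t\in\{0,\ldots,T-1\}\). Place \(\xi\) so that these \(n\) sites read \(\xi_{t+1:t+n}\), and fill both sides with i.i.d. states.

Given \((\xi,t)\), each pass law is the image of \(\alpha^{m-t}\beta^{m'+t}\) under a kernel independent of \(t\). Both exponents are at least \(\epsilon L/2\). Its \(d\)th difference in \(t\) contains the factor \((\beta-\alpha)^d\). Splitting the remaining powers into \(d\) equal parts and applying Lemma~\ref{lem:smooth} bounds its norm by \([C\sqrt{d/(\epsilon L)}]^d\). By Newton's forward formula, the conditional mean of each summed potential differs from a polynomial in \(t\) of degree less than \(d\) by at most
\[
K^{B+1}\tbinom Td\big[C\sqrt{d/(\epsilon L)}\big]^d\le K^{B+1}2^{-d}\le1/K
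\]
for small \(c\). By Jensen's inequality, the expected block loss is at least its value with these polynomial potentials, less \(2n/K\). Their coefficients may depend on \(\xi\). We show that they are too few to fit it.

Let \(\mathcal A\) contain the \(n\)-words whose \(k\)-windows all have probability at least \(e^{-k(H+\epsilon)}\) and whose central \(\ell\)-word has probability at most \(e^{-\ell(H-\epsilon)}\). Hoeffding's inequality gives \(\mu(\mathcal A)\to1\). The scores of these words are linear in at most \(J=\lceil dn\,e^{k(H+\epsilon)}\rceil\) coefficients, and \(T/J=e^{\Theta(b)}\).

The \emph{rank} of a word in \(\mathcal A\) at shift \(t\) is the number of words in \(\mathcal A\) with the same two \(b\)-site borders and no smaller score. The block loss is at least the logarithm of this rank. All ranks are determined by the signs of at most \(N=T|\cU|^{2n}\) linear forms in the coefficients. The face count for a hyperplane arrangement bounds the number of sign patterns, including zeros, by \((2eN/J)^J=e^{O(Jn)}\).

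Fix a pattern. The event that \(\xi_{t+1:t+n}\) lies in \(\mathcal A\) with rank at most \(e^{\ell(H-2\epsilon)}\) has probability at most \(e^{-\epsilon\ell}\le\epsilon\). These events are independent within each residue class of \(t\) modulo \(n\). More than \(2\epsilon T\) of them therefore occur with probability at most \(n\exp(-2\epsilon^2\lfloor T/n\rfloor)\). Since \(T/n\gg Jn\), a union bound covers all patterns.

The expected block loss is thus at least \((1-2\epsilon-o(1))\ell(H-2\epsilon)\). Sum over the \((1-2\epsilon-o(1))L/\ell\) blocks in \eqref{eq:blocks}, and let \(\epsilon\downarrow0\).

\paragraph{Proof of Theorem~\ref{thm:threshold}, achievability}
Assume \(b=\lceil(1+\delta)b_\star\rceil=O(\log L)\). Let \(\mathcal B\) be the set of aperiodic \(b\)-words with \(\mu(w)\le\sigma^{-1-\delta/2}\). With \(\mu_{\max}=\max_u\mu(u)<1\), words that are not aperiodic have total mass at most \(b\mu_{\max}^{b/2}\). The law of large numbers then gives \(\mu(\mathcal B)\to1\).

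Set \(\theta=c/\sigma\). For a window position \(j\), put \(x_t=\sinc^2(\theta(t-j)/2)\). For \(w\in\mathcal B\) and \(s\in\cU\), define the reward
\begin{align*}
r_j(w,s)&=\sum_tx_tI_t^{ws}(U)-\Pi_j(w),\\
\Pi_j(w)&=\sum_{t\ne t'}x_tx_{t'}I_t^w(U)I_{t'}^w(U).
\end{align*}
Set \(r_j(w,s)=0\) for \(w\notin\mathcal B\). First consider the ideal chain with potentials \(\lambda r_j(v_{j+1:j+b},v_{j+b+1})\), for fixed \(\lambda>0\).

Numbers \(y_t\in[0,1]\) satisfy \(\sum_ty_t-\sum_{t<t'}y_ty_{t'}\le1\). Thus \(r_j(w,s)\le1\), and \(r_j(w,s)+r_j(w,s')\le1\) for \(s\ne s'\). At most one continuation of \(w\) has reward above \(1/2\). The normalizer is therefore at most \(|\cU|^b(e^\lambda+|\cU|e^{\lambda/2})^{L-b}\).

The true window earns at least \(1-\Pi_j(w)\) when its prefix \(w\) lies in \(\mathcal B\). Put \(\varrho(g)=\mu(w)\) for \(g\ge b\), and \(\varrho(g)=\mu_{\max}^{b/2}\) otherwise. By aperiodicity, \(w\) occurs at \(t_1<t_2<\cdots\) with probability at most \(\mu(w)\prod_l\varrho(t_{l+1}-t_l)\). Since \(\sum_tx_t=O(\sigma)\),
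\[
\varpi:=\sup_t\sum_{t'\ne t}x_{t'}\varrho(|t-t'|)
\le C\sigma^{-\delta/2}+2b\mu_{\max}^{b/2}\to0.
\]
Summing over the relative orders of \(j,t,t'\) gives \(\E[\Pi_j(w)\mid I_j^w=1]\le2\varpi+3\varpi^2\). The mean true reward is at least \(1-o(1)\). The ideal chain consequently has NLL per site at most \(|\cU|e^{-\lambda/2}+o(1)\).

It remains to realize the rewards by messages. The weight \(x_t\) is a mixture of \(e^{\ii\omega(t-j)}\) over \(|\omega|\le\theta\). Overlapping occurrences in \(\Pi_j\) form one word of length less than \(2b\). Each reward is thus a combination of the functionals of Lemma~\ref{lem:estimate}, with frequencies at most \(2\theta\) and total weight \(O(b)\).

Because \(\theta^2L=c^2\log K\) and \(\log L=o(\log K)\), small \(c,c'>0\) give statistics \(\widehat r_j(w,s)\) bounded by \(K^{1/4}\), with bias at most \(K^{-c'}\). Use the messages \(\lambda\widehat r_j/K\). Given \(U\), each fused potential has mean absolute error at most \(\lambda(K^{-c'}+K^{-1/4})\). There are \(L^{O(1)}\) potentials, so the expected NLL changes by \(o(1)\). Letting \(\lambda\to\infty\) completes the proof.

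\end{document}
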